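# Online learning with graph-structured feedback and unknown switching costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary with memory of size 1 amounts to oblivious losses plus switching costs that the player does not know and sees only added to the losses. We bound the policy regret of $T$-round, $K$-action games in terms of the quadratic variation $Q$ and the asymmetry $\beta$ of these costs. Under full-information feedback, the minimax regret is
$$\widetilde\Theta\Big(\sqrt{KT}+K^{1/3}Q^{1/9}T^{5/9}+\min\{\beta T,\,K^{1/3}T^{2/3}\}\Big).$$
Thus the $T^{2/3}$ barrier of Feng and Loh disappears for fixed symmetric costs, while drifting symmetric costs produce every exponent between $1/2$ and $2/3$. On every other feedback graph, a single unknown constant switching cost forces $\widetilde\Omega(T^{2/3})$ regret, even where a known cost permits $\widetilde{\mathcal O}(\sqrt T)$. We also determine the dependence on the graph for a class containing all observable undirected graphs.

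## 1 Introduction

In online learning, a player repeatedly selects an action and tries to do nearly as well as the best fixed action [1]. What the player learns in a round can be described by a *feedback graph* [2], in which playing a vertex reveals the losses of its out-neighbors. Against oblivious adversaries, the minimax regret is of order $T^{1/2}$, $T^{2/3}$ or $T$, according to the observability of the graph [3].

Against an adversary with bounded memory, the appropriate measure is *policy regret* [4]. The best understood case is a known unit switching cost. There the regret is of order $\sqrt T$ with full information [5], and $\widetilde\Theta(T^{2/3})$ with bandit feedback [6, 7], for which Gan [8] recently found the exact logarithmic factor. General feedback graphs were studied by Feng and Loh [9] and in [10, 11]. Cesa-Bianchi et al. [12] completed the classification. The regret is $\widetilde\Theta(\sqrt T)$ if the graph is *strongly revealing*, meaning that in each pair of actions one member observes both. It is $\widetilde\Theta(T^{2/3})$ for every other fixed observable graph.

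Feng and Loh [9, Theorem 3] also proved that general adversaries with memory of size 1 force $\widetilde\Omega(T^{2/3})$ regret even with full information. Our starting point is an observation about their example. Their loss for playing $y$ after $x$ is $L_{t-1}(x)+\mathbb 1\{x\ne y\}$, where the two arms of $L$ differ, before clipping, by a constant $\epsilon\approx T^{-1/3}$. This is an oblivious loss plus a fixed switching cost, equal to $1+\epsilon$ in one direction and $1-\epsilon$ in the other. The whole jump from $\sqrt T$ to $T^{2/3}$ therefore comes from a slight uncertainty about the cost of switching. We ask which kinds of uncertainty have this effect.

Our contributions are as follows:

- With full information and fixed, symmetric, unknown costs, the minimax regret is $\widetilde\Theta(\sqrt{KT})$. Hence the lower bound of [9] cannot be extended to this class. The best earlier upper bound that we know of is $\mathcal O(K^{1/3}T^{2/3})$, by mini-batching.
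- Symmetric costs with quadratic variation $Q$ add a term $\widetilde\Theta(K^{1/3}Q^{1/9}T^{5/9})$. For fixed $K$ and $Q=T^\theta$ with $-1/2\le\theta\le1$, the minimax exponent is $(5+\theta)/9$. This gives games between $1/2$ and $2/3$, whose existence was asked about in [9, Figure 2].
- On every graph other than the full-information graph, one unknown constant cost forces $\widetilde\Omega(T^{2/3})$ regret. The $\sqrt T$ class of [12] thus shrinks to one graph on $K$ vertices.
- For undirected graphs, apple tasting and revealing action games, we determine the joint dependence on the graph, $K$, $T$, $Q$ and the asymmetry, up to logarithmic factors.

Appendix A summarizes the rates. Section 2 defines the model, and Sections 3 and 4 give the upper and lower bounds. Section 5 treats a single unknown cost and combines the results. Section 6 lists open questions, and Appendices B and C contain the supporting proofs.

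**Notation:** Throughout, $2\le K\le T$ and $\Lambda=\lceil\log_2T\rceil+1$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and tildes also hide powers of $\Lambda$. For a sequence $(a_t)$, we put $a(I)=\sum_{t\in I}a_t$. A *dyadic interval* is a set $I=\{k2^j+1,\dots,(k+1)2^j\}$ with integers $j,k\ge0$. Its first and second halves are $I^-$ and $I^+$.

## 2 Background and preliminaries

### 2.1 Policy regret and switching costs

We use the feedback model of [9]. The player knows $T$ and a directed graph $G=(V,E)$ with $|V|=K$. The adversary fixes functions $f_t:V^2\to[0,1]$ in advance, and the player picks an initial action $X_0$ for free. In round $t$, the player picks $X_t$, incurs $f_t(X_{t-1},X_t)$, and observes
$$f_t(X_{t-1},y),\qquad y\in N^{\rm out}(X_t).$$
The policy regret and its minimax value over a class $\mathcal F$ are
$$R_T=\sum_{t=1}^Tf_t(X_{t-1},X_t)-\min_{x\in V}\sum_{t=1}^Tf_t(x,x),\qquad R^*(G,\mathcal F)=\inf_{\text{player}}\ \sup_{f\in\mathcal F}\mathbb E[R_T].$$

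Every such adversary decomposes as
$$f_t(x,y)=\ell_t(y)+c_t(x,y),\qquad\text{where }\ell_t(y)=f_t(y,y).$$
We call $c_t(x,y)$ the switching cost. The player sees an all-inclusive price for each observed action, and is not told which part of it is the cost of switching.

**Definition 1 (Classes of adversaries).** For $0\le Q\le4T$ and $0\le\beta\le2$, the class $\mathcal F(Q,\beta)$ consists of the adversaries with
$$\sum_{t=2}^T\|c_t-c_{t-1}\|_\infty^2\le Q,\qquad \max_{t,x,y}|c_t(x,y)-c_t(y,x)|\le\beta,$$
where $\|\cdot\|_\infty$ is the largest absolute entry. The class $\mathcal F_{\rm const}\subseteq\mathcal F(0,0)$ consists of those with $c_t(x,y)=c\,\mathbb 1\{x\neq y\}$ for some constant $c\ge0$.

No regularity is imposed on $\ell_t$. The class $\mathcal F(4T,2)$ contains all adversaries with memory of size 1.

### 2.2 Feedback graphs

A graph is *observable* if every vertex has an in-neighbor. The *full-information graph* has $E=V^2$.

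**Definition 2 (Comparability).** A vertex $x$ *compares* $y\ne x$ if $\{x,y\}\subseteq N^{\rm out}(x)$. A pair is *mutual* if each member compares the other. Let $\alpha_-$ be the largest size of a set in which no vertex compares another, and let $\alpha_+$ be the largest size of a set containing no mutual pair.

Then $\alpha_-\le\alpha_+$, and $\alpha_+=1$ exactly for the full-information graph. When all self-loops are present, $\alpha_+$ is the strong independence number of [13].

**Definition 3 (Reciprocity).** A graph is *reciprocal* if $(x,y)\in E$ implies $(y,x)\in E$ whenever $x$ and $y$ both have self-loops.

Undirected graphs are reciprocal. So are the apple tasting and revealing action graphs, which have only one self-loop. We state our bounds using the function
$$\Phi(\alpha)=\sqrt{KT}+(\alpha-1)^{1/3}T^{2/3}+K^{1/3}Q^{1/9}T^{5/9}+\min\{\beta T,\,K^{1/3}T^{2/3}\}.$$

## 3 Upper bounds

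Suppose that $x,y$ form a mutual pair and that the player uses only these two actions. Each round then reveals
$$Y_t=f_t(X_{t-1},x)-f_t(X_{t-1},y)=\begin{cases}a_t-e_t,&X_{t-1}=x,\\ a_t+e_t,&X_{t-1}=y,\end{cases}\tag{1}$$
where
$$a_t=\ell_t(x)-\ell_t(y)+\frac{c_t(y,x)-c_t(x,y)}2,\qquad e_t=\frac{c_t(x,y)+c_t(y,x)}2.$$
Both values in (1) lie in $[-1,1]$, so $|a_t|\le1$. We also allow $x=y$, in which case $Y_t=a_t=e_t=0$ and no observation is needed.

One switch in the middle of a window $I$ cancels $e_t$ up to its drift, leaving $a(I)$. This sum can be as large as $|I|$, and its square enters the variance of the loss estimate. We offset that variance by sometimes betting that the action that was better in the first half of a random interval will also be better in the second half.

Paying for variance by reacting within a batch is an idea of [12] and [8], who use it with known costs. Gan [8] also compares averages on the two sides of a switch. Prediction on a random dyadic interval goes back to Drucker [14], and our regularizer is of the hybrid type used in [15].

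Let $H$ be an undirected graph on $V$ whose edges are mutual pairs, and let $\alpha$ be its independence number. Write $i\sim j$ if $i$ and $j$ are equal or adjacent in $H$. The following lemma tells the player which pairs to compare.

**Lemma 1.** *For every positive probability vector $p$, there is a symmetric nonnegative matrix $\pi$ with row sums $p$, supported on $\{(i,j):i\sim j\}$, such that $\sum_{i,j}\pi_{ij}^2/(p_ip_j)\le\alpha$.*

**Algorithm 1 (Compare, bet or sample).**

*Input:* the graph $H$, and powers of two $2\le\tau\le B\le T$. With $1/0=\infty$, set
$$\eta=\frac{\tau}{18\Lambda B^2},\qquad\gamma=\min\Big\{\frac1{3B},\sqrt{\frac{\Lambda}{(\alpha-1)BT}}\Big\},$$
$$\psi(p)=\frac1\eta\sum_i\ln\frac1{Kp_i}+\frac1\gamma\sum_ip_i\ln(Kp_i).$$
Divide time into batches of $B+1$ rounds, numbered $0,\dots,B$ within each batch, and play arbitrarily in the leftover rounds. In batch $b$:

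1. Let $p=p_b$ minimize $\langle p,g_1+\dots+g_{b-1}\rangle+\psi(p)$ over the simplex.
2. Draw $(x,y)$ from the matrix $\pi$ of Lemma 1. Let $(x',y')$ be $(x,y)$ or $(y,x)$ with equal probability. Set $\hat a=\hat\ell=0$.
3. Run one of the following, each with probability $1/3$.
   - *Compare.* Draw a uniform dyadic interval $I\subseteq[B]$ of length $\tau$, and let $s=\max I^-$. Play $x'$ before round $s$, and $y'$ from round $s$ on. Set $\hat a=3(B/\tau)Y(I)$.
   - *Bet.* Draw a uniform $j\in[\log_2\tau]$, and then a uniform dyadic interval $I\subseteq[B]$ of length $2^j$. Play $x'$ outside $I^+$. Throughout $I^+$ play a single action, which is $y$ with probability $\frac12(1+Y(I^-)/|I^-|)$ and $x$ otherwise.
   - *Sample.* Draw a uniform $s\in[B]$. Play an in-neighbor of $x$ in round $s$, and $x$ in all other rounds. Round $s$ reveals $f_s(x,x)=\ell_s(x)$. Set $\hat\ell=3B\ell_s(x)$.
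4. Set $g_b=g'+g''$, where
$$g'_i=\frac{\mathbb 1\{x=i\}}{p_i}\,\hat a,\qquad g''_i=\Big(\frac{\pi_{ix}}{p_ip_x}-1\Big)\hat\ell.$$

**Lemma 2.** *If $G$ is observable, then against every adversary in $\mathcal F(Q,\beta)$, Algorithm 1 satisfies*
$$\mathbb E[R_T]\lesssim\frac{T+\tau^3Q}{B}+\frac{K\Lambda^2B^2}{\tau}+\sqrt{(\alpha-1)\Lambda BT}+\beta T.\tag{2}$$
*The last term may be omitted if $H$ has no edges.*

Both lemmas are proved in Appendix B. Tuning the parameters gives our upper bound.

**Theorem 1.** *For every observable graph $G$, we have $R^*(G,\mathcal F(Q,\beta))\lesssim\Lambda\,\Phi(\alpha_+)$.*

*Proof.* Put
$$\rho=\Lambda\big(\sqrt{KT}+(\alpha-1)^{1/3}T^{2/3}+K^{1/3}Q^{1/9}T^{5/9}\big).$$
If $\rho>T/2$, any player has regret at most $2\rho$. Otherwise, let $B$ be the largest power of two not exceeding $T/\rho$, and let $\tau$ be the largest one not exceeding $\min\{B,(32T/Q)^{1/3}\}$. Then $2\le\tau\le B$ and $\tau\ge\min\{B,(T/Q)^{1/3}\}$.

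The first term of (2) is at most $66\rho$, and the third is at most $\rho$. The second is at most
$$\frac{K\Lambda^2T}{\rho}+\frac{K\Lambda^2Q^{1/3}T^{5/3}}{\rho^2}\le2\rho.$$
If $\beta T\le K^{1/3}T^{2/3}$, let $H$ contain all mutual pairs, so that $\alpha=\alpha_+$. Otherwise let $H$ have no edges. Then the term $\beta T$ is absent, and $\rho\lesssim\Lambda K^{1/3}T^{2/3}$. ∎

## 4 Lower bounds

### 4.1 A family of randomized adversaries

All our lower bounds use one construction. It combines three kinds of noise: a version of the multi-scale random walk of Dekel et al. [7], independent noise on the actions (cf. [11, 12]), and a smoothed walk in the switching cost.

Let $\sigma=1/(500\Lambda)$. For $k=1,2,3$, $t\in[T]$ and $y\in V$, put
$$W^{(k)}_t=\sigma\sum_{I\ni t}\zeta^{(k)}_I,\qquad\xi_t(y)=\sigma\zeta_{t,y}.$$
Here $I$ ranges over the dyadic subintervals of $[2^{\Lambda-1}]$, and all coordinates of $\zeta$ are independent standard Gaussians. Given $\lambda\in[0,1]$ and an integer $\tau\geq1$, let
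$$U_t=\frac\lambda\tau\sum_{s=t-\tau+1}^tW^{(3)}_s,\qquad\text{with }W_s^{(3)}=0\text{ for }s\le0.$$
Fix a set $S\subseteq V$ of candidates for the best action, and define the noise
$$\nu_t(x,y)=\xi_t(y)+W^{(1)}_t\mathbb 1\{y\in S\}+W^{(2)}_t\mathbb 1\{y\notin S\}-U_t\mathbb 1\{x=y\}.$$
For a perturbation $\Delta:V^2\to[-1,1]$ and $0\le\epsilon\le1/50$, the adversary plays
$$f_t(x,y)=\tfrac14\big(1+\mathbb 1\{y\notin S\}+\mathbb 1\{x\ne y\}\big)+\epsilon\Delta(x,y)+\nu_t(x,y).\tag{3}$$
Its switching costs are
$$c_t(x,y)=\tfrac14+U_t+\epsilon\big(\Delta(x,y)-\Delta(y,y)\big),\qquad x\neq y.\tag{4}$$

Let $\mathcal G$ be the event that all $|W^{(k)}_t|$ and $|\xi_t(y)|$ are at most $1/50$. On $\mathcal G$, the losses lie in $[0,1]$ and
$$\sum_{t=2}^T\|c_t-c_{t-1}\|_\infty^2\le T\lambda^2/\tau^2.\tag{5}$$
The costs (4) then lie in $[0.19,0.31]$, so they are positive and satisfy the triangle inequality.

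The noise is linear in $\zeta$. We measure how far $\zeta$ must move to imitate a perturbation.

**Definition 4 (Masking energy).** For an action sequence $\mathbf x=x_{0:T}$, let $\mathcal E(\Delta,\mathbf x)$ be the minimum of $\|z\|_2^2$ over the vectors $z$ such that substituting $\zeta=z$ gives
$$\nu_t(x_{t-1},y)=\Delta(x_{t-1},y)\qquad\text{for all }t\in[T]\text{ and }y\in N^{\rm out}(x_t).$$
Round $t$ is *costly* if $x_{t-1}\ne x_t$ or $x_t\notin S$. Let $Z(\mathbf x)$ be the number of costly rounds.

**Lemma 3.** *Let $|S|\geq2$, $\epsilon_0\le1/50$ and $\mathcal F\supseteq\mathcal F_{\rm const}$. Let $(\Delta_i)_{i\in S}$ be perturbations with $\Delta_i(y,y)=\Delta_i(i,i)+1$ for all $y\in S\setminus\{i\}$. Suppose that on $\mathcal G$, the adversary (3) belongs to $\mathcal F$ whenever $\epsilon\le\epsilon_0$ and $\Delta$ is zero or one of the $\Delta_i$.*

*(a) If $\sum_{i\in S}\mathcal E(\Delta_i,\mathbf x)\le D(1+Z(\mathbf x))$ for all $\mathbf x$, then*
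$$R^*(G,\mathcal F)\gtrsim\min\{\epsilon_0T,\ (|S|/D)^{1/3}T^{2/3}\}.$$

*(b) If $\sum_{i\in S}\mathcal E(\Delta_i,\mathbf x)\le D$ for all $\mathbf x$, then $R^*(G,\mathcal F)\gtrsim T\min\{\epsilon_0,\sqrt{|S|/D}\}$.*

The proof is in Appendix C. To apply the lemma, we prescribe values for the processes $W^{(k)}$ and $\xi$, with unmentioned values set to zero. These processes use disjoint coordinates of $\zeta$, so their energies add. We need two facts.

- **(M1)** Any array $h$ of values can be prescribed for $W^{(k)}$ or $\xi$ at energy $\|h\|_2^2/\sigma^2$. For $W^{(k)}$, use the singleton intervals.
- **(M2)** A sequence that equals $b$ or $-b$ on each of $r$ disjoint intervals, and vanishes elsewhere, can be prescribed for $W^{(k)}$ at energy at most $2\Lambda rb^2/\sigma^2$. Indeed, each interval is a disjoint union of at most $2\Lambda$ dyadic intervals.

Given $\mathbf x$ and $i$, write $\chi_t=\mathbb 1\{x_{t-1}=i\}$ for $t\in[T]$, and $\chi_t=0$ for $t\le0$. Let $n_i=\sum_t\chi_t$, and let $r_i$ be the number of maximal runs of ones in $\chi$. Then
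$$\sum_in_i\le T,\qquad\sum_ir_i\le1+Z(\mathbf x).$$

### 4.2 Asymmetric or drifting costs

The next bounds hold even with full information. For two actions, the adversary in part (i) is essentially that of Feng and Loh [9].

**Theorem 2.** *For every feedback graph $G$:*

*(i) $R^*(G,\mathcal F(0,\beta))\gtrsim\Lambda^{-1}\min\{\beta T,\,K^{1/3}T^{2/3}\}$;*

*(ii) $R^*(G,\mathcal F(Q,0))\gtrsim\Lambda^{-1}\big(\sqrt{KT}+K^{1/3}Q^{1/9}T^{5/9}\big)$.*

*Proof.* Take $S=V$.

(i) Let $\lambda=0$, $\epsilon_0=\beta/100$ and $\Delta_i(x,y)=-\mathbb 1\{x=i\}$. By (4), the costs are constant in time and have asymmetry at most $2\epsilon\le\beta$. The choice $W^{(1)}=-\chi$ masks $\Delta_i$. By (M2), Lemma 3(a) applies with $D=2\Lambda/\sigma^2\lesssim\Lambda^3$.

(ii) Let $\epsilon_0=1/50$ and
$$\Delta_i(x,y)=\mathbb 1\{x=i\}\big(1-2\cdot\mathbb 1\{y=i\}\big).\tag{6}$$
For $x\ne y$, the cost is $\frac14+U_t+\epsilon\mathbb 1\{i\in\{x,y\}\}$, which is symmetric. Action $i$ is better by $\epsilon$, but entering it costs $\epsilon$ more, so its advantage is invisible from every other action.

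First take $\lambda=0$. The choices $W^{(1)}=\chi$ and $\xi_t(i)=-2\chi_t$ mask $\Delta_i$, at energy $5n_i/\sigma^2$ by (M1). Lemma 3(b) with $D=5T/\sigma^2$ gives the term $\sqrt{KT}/\Lambda$.

Now let $Q>0$, and take $\tau=\lceil(T/Q)^{1/3}\rceil$ and $\lambda=\tau^{-1/2}$. By (5), the adversary lies in $\mathcal F(Q,0)$ on $\mathcal G$. Put $\bar\chi_t=\tau^{-1}\sum_{s=t-\tau+1}^t\chi_s$, and prescribe
$$W^{(1)}=\chi,\qquad W^{(3)}=2\sqrt\tau\,\chi,\qquad\xi_t(x_{t-1})=2(\bar\chi_t-\chi_t).$$
Then $U=2\bar\chi$. Hence $\nu_t(x_{t-1},y)$ equals $\chi_t$ for $y\ne x_{t-1}$ and $-\chi_t$ for $y=x_{t-1}$, which masks (6). In words, the independent noise hides the perturbation after each switch until the drifting cost has caught up.

We have $|\bar\chi_t-\chi_t|\le1$, and this difference vanishes except during the $\tau$ rounds starting at each of the at most $2r_i$ changes of $\chi$. By (M1) and (M2),
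$$\mathcal E(\Delta_i,\mathbf x)\le(2\Lambda+8\Lambda\tau+8\tau)\,r_i/\sigma^2\lesssim\Lambda^3\tau r_i.$$
Lemma 3(a) gives $R^*\gtrsim\Lambda^{-1}(K/\tau)^{1/3}T^{2/3}$. Finally, $\tau\le3(T/Q)^{1/3}$ because $Q\le4T$. ∎

### 4.3 Graphs with incomparable actions

With known costs, the coefficient of $T^{2/3}$ is governed by the domination number [12]. With unknown costs, even an action that observes all the others cannot keep this coefficient small.

**Theorem 3.** *If $\alpha_-\ge2$, then $R^*(G,\mathcal F(0,0))\gtrsim\Lambda^{-1}\alpha_-^{1/3}T^{2/3}$.*

*Proof.* Let $S$ attain $\alpha_-$. Use (6) with $\lambda=0$ and $\epsilon_0=1/50$. To mask $\Delta_i$, prescribe
$$W^{(2)}=\chi,\qquad\xi_t(i)=-2\cdot\mathbb 1\{x_{t-1}=i\ne x_t\},$$
$$W^{(1)}_t=\begin{cases}-1,&\text{if }x_{t-1}=x_t=i\text{ and }(i,i)\in E,\\ \chi_t,&\text{otherwise.}\end{cases}$$
There are four cases to check.

- If $x_{t-1}\neq i$, both the noise and the perturbation vanish.
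- If $x_{t-1}=i\ne x_t$, they agree at every $y$.
- If the player stays at $i$ and $i$ has no self-loop, both equal $1$ at every observed $y$.
- If the player stays at $i$ and $i$ has a self-loop, then $i$ is the only observed member of $S$. Both equal $-1$ at $i$, and $1$ outside $S$.

The sequence $W^{(1)}$ is supported on at most $2r_i$ intervals of constant value, and $\xi$ has at most $r_i$ nonzero entries. Thus $\mathcal E(\Delta_i,\mathbf x)\lesssim\Lambda^3r_i$, and Lemma 3(a) applies. ∎

## 5 The game with a single unknown cost

We now return to the classical switching cost $c\,\mathbb 1\{x\ne y\}$ and withhold only the number $c$. Theorem 1 still gives $\widetilde{\mathcal O}(\sqrt{KT})$ regret with full information. Deleting any one edge or self-loop destroys this rate.

**Theorem 4.** *If $G$ is not the full-information graph, then $R^*(G,\mathcal F_{\rm const})\gtrsim T^{2/3}/\Lambda$.*

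*Proof.* Choose $u\ne v$ such that $v$ does not compare $u$. Let $S=\{u,v\}$, $\lambda=0$, $\epsilon_0=1/50$, and
$$\Delta_v(x,y)=\mathbb 1\{y=u\}-\mathbb 1\{x=y\},\qquad\Delta_u=-\Delta_v.$$
These satisfy the diagonal condition of Lemma 3. By (4), every switch costs $\frac14+\epsilon$ under $\Delta_v$ and $\frac14-\epsilon$ under $\Delta_u$.

By linearity, it suffices to mask $\Delta_v$. Its row $x=u$ vanishes, and its row $x=v$ vanishes outside $S$. Moreover, $v$ observes at most one member $y$ of $S$. Let $\theta=\Delta_v(v,y)$ for that member, or $\theta=0$ if there is none. Prescribing
$$W^{(1)}_t=\theta\,\mathbb 1\{x_{t-1}=x_t=v\}$$
handles all rounds that are not costly, using at most $1+Z(\mathbf x)$ intervals. In each costly round, prescribe $\xi_t(\cdot)=\Delta_v(x_{t-1},\cdot)$, which has at most two nonzero entries. The total energy is $\lesssim\Lambda^3(1+Z(\mathbf x))$, and Lemma 3(a) completes the proof. ∎

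In particular, apple tasting and tournaments have regret $\widetilde\Theta(\sqrt T)$ when the cost is known [12], but $\widetilde\Theta(T^{2/3})$ for fixed $K$ when it is not. We can now collect our bounds.

**Corollary 1.** *Let $G$ be observable, and put $\alpha_0=\max\{\alpha_-,\min\{2,\alpha_+\}\}$. Then*
$$\Lambda^{-1}\Phi(\alpha_0)\lesssim R^*(G,\mathcal F(Q,\beta))\lesssim\Lambda\,\Phi(\alpha_+).$$
*For each fixed $G$, the two sides have the same dependence on $T$, $Q$ and $\beta$, up to logarithmic factors. For reciprocal graphs, $R^*(G,\mathcal F(Q,\beta))=\widetilde\Theta(\Phi(\alpha_+))$ uniformly in $G$.*

*Proof.* The inequalities follow from Theorems 1–4 and the inclusions between the classes. The second claim holds because $\alpha_0=1$ if and only if $\alpha_+=1$.

Let $G$ be reciprocal, and split a set with no mutual pair into its vertices with and without self-loops. In neither part does one vertex compare another. Hence $\alpha_+\le2\alpha_-$, which gives $\alpha_+-1\le3(\alpha_0-1)$. ∎

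## 6 Discussion

We have described the transition between known switching costs and general adversaries with memory of size 1. For a fixed observable graph, $\widetilde{\mathcal O}(\sqrt T)$ regret against $\mathcal F(Q,\beta)$ is possible exactly when the feedback is full and both $Q$ and $\beta$ are $\widetilde{\mathcal O}(T^{-1/2})$.

Several questions remain open. For graphs that are not reciprocal, our bounds need not agree on the coefficient of $T^{2/3}$. For example, a tournament with self-loops has $\alpha_0=2$ and $\alpha_+=K$. We have also not determined the dependence on $K$ for $\mathcal F_{\rm const}$. Finally, our player is tuned using $Q$ and $\beta$, and we do not know what can be achieved without them.

## Appendix A: Summary of contributions

The table gives the minimax regret for a fixed graph, up to logarithmic factors. Bold entries use bounds that are new here.

| Switching costs | Full information | Other strongly revealing graphs | Other observable graphs |
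|---|---|---|---|
| Known unit cost [12] | $\sqrt T$ | $\sqrt T$ | $T^{2/3}$ |
| One unknown constant | $\boldsymbol{\sqrt T}$ | $\boldsymbol{T^{2/3}}$ | $T^{2/3}$ |
| Unknown, fixed, symmetric | $\boldsymbol{\sqrt T}$ | $\boldsymbol{T^{2/3}}$ | $T^{2/3}$ |
| Unknown, symmetric, variation $Q$ | $\boldsymbol{\sqrt T+Q^{1/9}T^{5/9}}$ | $\boldsymbol{T^{2/3}}$ | $T^{2/3}$ |
| Arbitrary (lower bound from [9]) | $T^{2/3}$ | $T^{2/3}$ | $T^{2/3}$ |

## Appendix B: Supporting proofs for Section 3

### B.1 Proof of Lemma 1

We use a symmetric matrix scaling (cf. [16]). On $(0,\infty)^K$, consider the function
$$w\mapsto\sum_ip_i\ln w_i-\frac12\sum_i\sum_{j\sim i}w_iw_j.$$
It is at most $\sum_i(p_i\ln w_i-w_i^2/2)$, so it attains its maximum. At a maximizer, $p_i=w_i\sum_{j\sim i}w_j$. Thus $\pi_{ij}=w_iw_j\mathbb 1\{i\sim j\}$ is symmetric and has row sums $p$. With $v_i=w_i/p_i$, the inequality $2v_iv_j\le v_i^2+v_j^2$ gives
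$$\sum_{i,j}\frac{\pi_{ij}^2}{p_ip_j}=\sum_{i,j}\pi_{ij}v_iv_j\le\sum_ip_iv_i^2=\sum_i\frac{w_i}{\sum_{j\sim i}w_j}.$$
The last sum is at most $\alpha$, as in [2]. To see this, give each vertex $i$ an independent exponential clock of rate $w_i$. The vertices that ring before all their neighbors form an independent set, and the sum is its expected size. ∎

### B.2 Estimates for one batch

Fix a batch $b$ and condition on the past. Let $L_i=\sum_{t=1}^B\ell_t(i)$ and $Q_b=\sum_{t=2}^B\|c_t-c_{t-1}\|_\infty^2$, so that $\sum_bQ_b\le Q$. For the drawn pair $(x,y)$, put $d_t=\ell_t(x)-\ell_t(y)$. Then $|a_t-d_t|\le\beta/2$. If $H$ has no edges, then $x=y$, and $\beta$ may be replaced by zero throughout. Define
$$P=\sum_{I\subseteq[B]\text{ dyadic},\ |I|=\tau}a(I)^2.$$

**Lemma 4.** *The expected loss in the batch is at most*
$$\langle p,L\rangle+4+\beta B-\frac{\mathbb E[P]}{6\Lambda B}.$$

*Proof.* Round $0$ costs at most $1$, and there are at most two switches in rounds $1,\dots,B$. The loss is therefore at most $3+L_x$ under Sample, and at most $3+\sum_{t=1}^B\ell_t(X_t)$ under the other two options.

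Fix $(x,y)$. Under Compare, each $X_t$ is uniform on $\{x,y\}$, so the last sum has mean $(L_x+L_y)/2$.

Under Bet, condition on $I$. By (1), $\mathbb E[Y(I^-)]=a(I^-)$. The mean of the sum is therefore $(L_x+L_y)/2$ minus the gain
$$\frac{a(I^-)\,d(I^+)}{|I|}\ge\frac{a(I^-)\,a(I^+)}{|I|}-\beta B.$$
Each dyadic $I\subseteq[B]$ with $2\le|I|\le\tau$ is drawn with probability $|I|/(B\log_2\tau)$. Summing the identity
$$2a(I^-)a(I^+)=a(I)^2-a(I^-)^2-a(I^+)^2$$
over these intervals gives $P-\sum_{t=1}^Ba_t^2\ge P-B$. Hence the mean gain under Bet is at least
$$\frac{P-B}{2B\log_2\tau}-\beta B\ge\frac P{2\Lambda B}-\frac12-\beta B.$$
Now average over the three options and over $(x,y)$, whose marginals both equal $p$. ∎

**Lemma 5.** *For every $i$, we have $|p_ig'_i|\le3B$, $g''_i\ge-3B$, and*
$$\big|\mathbb E[g'_i+g''_i]-(L_i-\langle p,L\rangle)\big|\le\beta B/2.$$
*Moreover,*
$$\mathbb E\sum_i(p_ig'_i)^2\le\frac{3B}\tau\,\mathbb E[P]+B\tau^2Q_b,\qquad\mathbb E\sum_ip_i(g''_i)^2\le3B^2(\alpha-1).$$

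*Proof.* The first two bounds follow from $|\hat a|\le3B$ and $0\le\hat\ell\le3B$.

Under Compare, $X_{t-1}$ equals $x'$ on $I^-$ and $y'$ on $I^+$. By (1),
$$Y(I)=a(I)\pm\big(e(I^+)-e(I^-)\big),\tag{7}$$
with a fair sign independent of $(x,y,I)$. Thus $\mathbb E[\hat a\mid x,y]=a([B])$, which is within $\beta B/2$ of $L_x-L_y$. It follows that $\mathbb E[g'_i]$ is within $\beta B/2$ of $L_i-\sum_j\pi_{ij}L_j/p_i$. Also $\mathbb E[\hat\ell\mid x,y]=L_x$, so
$$\mathbb E[g''_i]=\sum_j\frac{\pi_{ij}L_j}{p_i}-\langle p,L\rangle.$$
Adding the two proves the claim about the mean.

For an interval $I$ of length $\tau$, let $Q_I$ be the part of $Q_b$ coming from consecutive rounds within $I$. The difference $e(I^+)-e(I^-)$ is a sum of $\tau/2$ terms $e_{t+\tau/2}-e_t$. By Cauchy–Schwarz, each has absolute value at most $\sqrt{\tau Q_I/2}$. Hence (7) gives
$$\mathbb E[\hat a^2\mid x,y]=\frac{3B}\tau\sum_{|I|=\tau}\Big(a(I)^2+\big(e(I^+)-e(I^-)\big)^2\Big)\le\frac{3B}\tau\Big(P+\frac{\tau^3Q_b}8\Big).$$
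Since $\sum_i(p_ig'_i)^2=\hat a^2$, the bound for $g'$ follows.

Finally, $\mathbb E[\hat\ell^2\mid x,y]\le3B^2$, and Lemma 1 gives
$$\sum_{i,j}p_ip_j\Big(\frac{\pi_{ij}}{p_ip_j}-1\Big)^2=\sum_{i,j}\frac{\pi_{ij}^2}{p_ip_j}-1\le\alpha-1.$$
This proves the bound for $g''$. ∎

### B.3 Proof of Lemma 2

The regularizer $\psi$ has minimum zero on the simplex. The standard inequality for follow-the-regularized-leader [17, Theorem 28.5] states that, for every positive probability vector $q$,
$$\sum_b\langle p_b-q,g_b\rangle\le\psi(q)+\sum_b\big[\langle p_b-p_{b+1},g_b\rangle-D_\psi(p_{b+1},p_b)\big],\tag{8}$$
where $D_\psi$ is the Bregman divergence. With $p=p_b$ and $r_i=p_{b+1,i}/p_i$, the bracket equals
$$\sum_i\Big[p_ig'_i(1-r_i)-\frac{r_i-1-\ln r_i}\eta\Big]+\sum_ip_i\Big[g''_i(1-r_i)-\frac{r_i\ln r_i-r_i+1}\gamma\Big].$$
Maximizing over $r>0$ shows that
$$z(1-r)-(r-1-\ln r)\le z-\ln(1+z)\le z^2\qquad(z\ge-\tfrac12),$$
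$$z(1-r)-(r\ln r-r+1)\le z-1+e^{-z}\le z^2\qquad(z\ge-1).$$
By Lemma 5, these apply with $z=\eta p_ig'_i$ and $z=\gamma g''_i$, respectively. The bracket is thus at most $\eta\sum_i(p_ig'_i)^2+\gamma\sum_ip_i(g''_i)^2$. By Lemma 5 and the choice of $\eta$, its conditional mean is at most
$$\frac{\mathbb E[P]}{6\Lambda B}+\frac{\tau^3Q_b}{B}+3\gamma B^2(\alpha-1).$$
The first term is exactly the gain in Lemma 4, so the two cancel.

Let $q$ put mass $1-1/T$ on the best action and spread the remaining mass uniformly over $V$. Its total loss exceeds that of the best action by at most $1$, and $\psi(q)\le K\Lambda/\eta+\Lambda/\gamma$. By Lemma 5, in each batch
$$\langle p_b-q,L\rangle\le\mathbb E\langle p_b-q,g_b\rangle+\beta B.$$
There are at most $T/B$ batches and at most $B$ leftover rounds. Combining Lemma 4 with (8) therefore yields
$$\mathbb E[R_T]\le B+1+\frac{4T+\tau^3Q}B+2\beta T+\frac{18K\Lambda^2B^2}\tau+\frac\Lambda\gamma+3\gamma(\alpha-1)BT.$$
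The last two terms sum to at most $3\Lambda B+4\sqrt{(\alpha-1)\Lambda BT}$. Since $B\le B^2/\tau$, this proves (2). ∎

## Appendix C: Supporting proofs for Section 4

Fix a player, and extend its strategy arbitrarily to feedback outside $[0,1]$. Let $\mathbb P_0$ and $\mathbb P_i$ be the laws of its random seed and observations under (3), with $\Delta=0$ and $\Delta=\Delta_i$, respectively. We write $\mathbb E_0$ and $\mathbb E_i$ for expectations in these games.

### C.1 Relative entropy and masking energy

**Lemma 6.** $D_{KL}(\mathbb P_0\,\|\,\mathbb P_i)=\frac{\epsilon^2}2\,\mathbb E_0\big[\mathcal E(\Delta_i,X_{0:T})\big]$.

*Proof.* Condition on the seed. For a fixed action sequence $\mathbf x$, list the observed entries by round, using a fixed order of $V$ within each round. Their noise vector is $A\zeta$ for a matrix $A$. This matrix has full row rank, because each entry contains its own variable $\xi_t(y)$. Let $\mu$ list the corresponding values of $\Delta_i$, and let $AA^\top=MM^\top$ be the Cholesky factorization, with $M$ lower triangular.

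Given the earlier entries, the $j$th entry is Gaussian with variance $M_{jj}^2$ under both hypotheses. The two conditional means differ by $\epsilon M_{jj}(M^{-1}\mu)_j$. These quantities depend only on the identities of the first $j$ entries.

The same conditional laws hold in the adaptive game, because the identity of the next entry is determined by the earlier observations. By the chain rule, the relative entropy is $\frac{\epsilon^2}2\mathbb E_0\|M^{-1}\mu\|_2^2$. Finally,
$$\|M^{-1}\mu\|_2^2=\mu^\top(AA^\top)^{-1}\mu=\min\{\|z\|_2^2:Az=\mu\}=\mathcal E(\Delta_i,\mathbf x).\qquad∎$$

### C.2 Proof of Lemma 3

Let $R$ be the player's worst-case expected regret over $\mathcal F$. We have $R\ge1/2$. Indeed, some action $i$ is played in round 1 with probability at most $1/2$, and $\mathcal F_{\rm const}$ contains the adversary with $c=0$, $\ell_1(y)=\mathbb 1\{y\neq i\}$, and zero losses afterwards.

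Each of the $(K+3)T$ Gaussians defining $\mathcal G$ has variance at most $\sigma^2\Lambda$. Therefore
$$\mathbb P(\mathcal G^c)\le2(K+3)Te^{-50\Lambda}\le\frac1{16T^2}.$$

For $i\in S$, let $T_i$ count the rounds $t\in[T]$ with $X_t=i$, and consider
$$f_t(X_{t-1},X_t)-f_t(i,i)-\big(\xi_t(X_t)-\xi_t(i)\big).$$
On $\mathcal G$, this is at least $\frac14-\frac5{50}\geq\frac18$ in a costly round. In any other round it equals $\epsilon(\Delta(X_t,X_t)-\Delta(i,i))$. Thus $R_T\ge J+\Xi$ on $\mathcal G$, where
$$\Xi=\sum_{t=1}^T\big(\xi_t(X_t)-\xi_t(i)\big),\qquad J=\begin{cases}Z(X_{0:T})/8,&\Delta=0,\\ \epsilon(T-T_i),&\Delta=\Delta_i.\end{cases}$$
We have $0\le J\le T$. Since $\xi_t$ is independent of $X_t$ and of the earlier rounds, $\Xi$ is a sum of martingale differences, with $\mathbb E[\Xi]=0$ and $\mathbb E[\Xi^2]\le T$.

For each noise realization in $\mathcal G$, the adversary is a fixed member of $\mathcal F$, so $\mathbb E[R_T\mathbb 1_{\mathcal G}]\le R$. By Cauchy–Schwarz,
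$$\mathbb E[J]\le R+T\,\mathbb P(\mathcal G^c)+\sqrt{T\,\mathbb P(\mathcal G^c)}\le R+\tfrac12\le2R.$$
Consequently,
$$\mathbb E_0[1+Z(X_{0:T})]\le18R,\qquad\epsilon\,\mathbb E_i[T-T_i]\le2R\quad(i\in S).\tag{9}$$

Put $k=|S|$ and $\overline{\mathcal E}=\mathbb E_0\sum_{i\in S}\mathcal E(\Delta_i,X_{0:T})$. This quantity does not depend on $\epsilon$, so we may choose
$$\epsilon=\min\Big\{\epsilon_0,\sqrt{k/(4\overline{\mathcal E})}\Big\}.$$
Lemma 6, together with the inequalities of Pinsker and Jensen, gives
$$\frac1k\sum_{i\in S}\mathbb E_i[T_i]\le\frac Tk+T\sqrt{\frac{\epsilon^2\overline{\mathcal E}}{4k}}\le\frac{3T}4.$$
Averaging the second inequality in (9) over $i$, we obtain
$$R\ge\frac T8\min\Big\{\epsilon_0,\sqrt{k/(4\overline{\mathcal E})}\Big\}.$$
In case (b), $\overline{\mathcal E}\le D$, and the claim follows. In case (a), (9) gives $\overline{\mathcal E}\le18DR$. Then either $R\ge\epsilon_0T/8$ or $R^{3/2}\ge\frac T8\sqrt{k/(72D)}$, which proves the claim. ∎
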